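# ALGEBRAIC AND CONVEX SUBMANIFOLDS BEHIND THE FARKAS LEMMA AND LAGRANGIAN DUALITY IN SMOOTH COERCIVE NONCONVEX PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $C^\infty$ data in $n$ variables, under a coercivity assumption, in two situations. The first is a finite-dimensional linear space of functions, containing the constants and embedding its domain, in which every one-constraint program with a Slater point has no duality gap. The second is a single program with finitely many constraints which has no gap after any affine perturbation of its objective and constraints that leaves a Slater point. No convexity or algebraic structure is assumed. We prove that through a generic exposed point there pass an algebraic submanifold (possibly a point) and at most $n$ pieces of convex hypersurfaces, which together decide whether a Lagrangian stationary at that point has a global minimum there. Consequently, real analytic data must be algebraic if, on an open set of exposed points, they are nonconvex and their Hessian determinant is a power of an irreducible polynomial of degree at least two. Moreover, a linear space as above has dimension at most $2n+1+l(l-1)/2$, where $l$ is the largest dimension of an algebraic submanifold. This bound is attained for all $0\le l\le n$.

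**Key words.** Farkas lemma, strong Lagrangian duality, S-lemma, hidden convexity, algebraic function, tight immersion

**AMS(MOS) Subject Classifications.** Primary, 90C26; 90C46 Secondary, 14P10; 53C42

**1. Introduction.** This paper is concerned with the structure that the Farkas lemma imposes on the data of a possibly nonconvex problem

$$\begin{aligned}&\text{Minimize}&&f_0(x),\\&\text{s. t.}&&f_t(x)\le0,\quad t=1,\dots,m,\\&&&x\in M.\end{aligned}\tag{1.1}$$

A *Slater point* is a point at which all the constraints are strict. The problem has *no duality gap* if its optimal value equals

$$\sup_{\lambda\in\mathbb R^m_+}\ \inf_{x\in M}\Big\{f_0(x)+\sum_{t=1}^m\lambda_tf_t(x)\Big\}.\tag{1.2}$$

The *Farkas rule* says that every lower bound of $f_0$ on the feasible set is a lower bound on $M$ of one of the Lagrangians in (1.2). It implies that there is no gap.

Fang, Li and Ng [9] characterized the Farkas rule, its stable version and strong Lagrangian duality by conditions on the epigraphs of conjugate functions. They observed that most of these characterizations survive without convexity, and they named nonconvex problems among their motivations. Their conditions do not reveal which nonconvex data satisfy them. The same is true of characterizations by the convexity of image sets, such as [8].

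The classical nonconvex examples have a common feature. The S-lemma [14], its matrix version [2] and the results on Stiefel manifolds and rotation groups [6, 16] all concern algebraic data; see also [19]. Convex duality, in contrast, works for arbitrary transcendental functions. Our aim is to explain this difference. We show that, for smooth and coercive data, the absence of duality gaps itself produces algebraic equations.

We treat two settings, defined precisely in Section 2. In setting (L), the objective and one constraint range over a finite-dimensional linear space, as in the S-lemma. In setting (S), one program is fixed, and its objective and constraints are perturbed by affine functions. The main result, Theorem 6.1, applies in both settings at an open dense set of *exposed* points, that is, of unique nondegenerate minimizers of suitably coercive Lagrangians. At such a point, global optimality is decided on finitely many submanifolds. On one of them the data are algebraic. On each of the others they reduce to affine functions and one convex function.

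Two consequences are the following.

- *A single program* (Corollary 6.2). Let $f_0,\dots,f_m$ be real analytic on $\mathbb R^n$. Assume that some combination with positive coefficients has a positive definite Hessian everywhere, grows superlinearly and dominates every $f_t$. Assume that, at all points $x$ of a nonempty open set, some $\nabla^2f_t(x)$ is not positive semidefinite and $\det\sum_t\lambda_t\nabla^2f_t(x)$ is a constant times a power of an irreducible polynomial in $\lambda$ of degree at least two. If no affine perturbation with a Slater point has a duality gap, then every $f_t$ is an algebraic function.
- *A linear space* (Corollary 6.3). In setting (L), a space of functions of $n$ variables has dimension at most $2n+1+l(l-1)/2$, where $l$ is the largest dimension of a submanifold on which the space is algebraic. Thus a purely transcendental S-lemma involves at most $2n+1$ independent functions, against $(n+1)(n+2)/2$ for the quadratic one.

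The closest earlier results known to us belong to the theory of tight immersions [1]. Kuiper [10] proved the bound that corresponds to $l=n$, and Little and Pohl [12] showed that for $n\ge2$ only Veronese manifolds attain it. These results need maximal codimension to produce algebraicity, whereas Theorem 6.1 has no dimension hypothesis. Cecil, Chi and Jensen [5] and Chi [7] studied the algebraicity of Dupin and taut submanifolds. There the curvature leaves are round spheres from the outset; here the first algebraic curves have to be found. Sufficient topological conditions for hidden convexity are given in [6].

Several ideas in the proofs have classical sources. The deformation in Proposition 3.1 is Kuiper's. The passage from a vanishing third derivative to a manifold of critical points is familiar for taut submanifolds [13]. The rank argument in Proposition 4.2 is a focal argument in the tradition of Segre [17]. Proposition 5.1 is a smooth analogue of the construction of quotients by chains of subvarieties [4].

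The hypotheses differ from those of [9]: we need smoothness and finitely many variables, and we perturb the constraints as well as the objective. Example 6.3 shows that the last requirement cannot be dropped. We do not prove a converse of Theorem 6.1, and we do not claim that the algebraic data are quadratic.

Section 2 fixes the two settings. Section 3 derives a second-order optimality criterion from duality. Section 4 finds algebraic manifolds of degenerate minimizers, and Section 5 assembles them into larger algebraic manifolds. The main theorem, its consequences and the examples are in Section 6.

**2. Notations and preliminary results.** Smooth means $C^\infty$. Let $M$ be a connected smooth manifold of dimension $n\ge1$ without boundary. Let $V\subseteq C^\infty(M)$ be a linear space with a basis $1,\varphi_1,\dots,\varphi_N$, and put $\varphi=(\varphi_1,\dots,\varphi_N)$. We assume that

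$$\varphi:M\to\mathbb R^N\text{ is an injective immersion},\tag{2.1}$$

and that there is $w\in V$ such that

$$w\ge1,\quad w\text{ has compact sublevel sets},\quad f/w\text{ is bounded for each }f\in V.\tag{2.2}$$

For compact $M$ one may take $w=1$. By (2.1) and (2.2), $\varphi(M)$ is a closed submanifold of $\mathbb R^N$. Also, each point has a chart whose coordinate functions belong to $V$; only such charts will be used. We write

$$L_x:=\{f\in V:\ f(x)=0,\ df(x)=0\}.$$

This subspace has codimension $n+1$. At a critical point, $\nabla^2f(x)$ is a well defined quadratic form on $T_xM$.

DEFINITION 2.1. *A pair $(V,\mathcal C)$ is* gap free *if* (2.1), (2.2) *and one of the following hold.*

(L) *$\mathcal C=V$, and problem* (1.1) *with $m=1$ has no duality gap whenever $f_0,f_1\in V$ and there is a Slater point.*

(S) *$M=\mathbb R^n$, the space $V$ is spanned by the affine functions and $f_0,\dots,f_m$, where $m\ge1$, and*

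$$w\in\mathcal C=\Big\{\sum_{t=0}^m\lambda_tf_t+a:\ \lambda_0,\dots,\lambda_m>0,\ a\text{ affine}\Big\}.$$

*For all affine $a_0,\dots,a_m$, problem* (1.1) *with data $f_t+a_t$ has no duality gap whenever it has a Slater point.*

In both cases $\mathcal C$ is an open convex cone in $V$.

A point $x$ is *exposed* if there is $e\in\mathcal C\cap L_x$ such that $\nabla^2e(x)\succ0$ and $e/w$ is bounded below by a positive constant outside each neighborhood of $x$. The set of exposed points is denoted by $U$.

LEMMA 2.2. *The set $U$ is open and nonempty. In setting* (S), *if $\nabla^2w\succ0$ everywhere and $w(x)/|x|\to\infty$ as $|x|\to\infty$, then $U=\mathbb R^n$.*

*Proof.* Let $e$ expose $x$, and take a closed coordinate ball $B$ about $x$ on which $\nabla^2e\succ0$. Let $e_y\in V$ be $e$ minus its first-order Taylor polynomial at $y$. Then $e_y\to e$ as $y\to x$. Hence, for $y$ near $x$, we have $e_y\in\mathcal C$ and $e_y/w$ has a positive lower bound outside $B$. Since $e_y$ is strictly convex on $B$, it exposes $y$.

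Every $f$ near $w$ lies in $\mathcal C$ and satisfies $f\ge w/2$. The concave function $f\mapsto\min f$ is differentiable at almost every such $f$. At a point of differentiability, the evaluation at any minimizer is the derivative, so the minimizer is unique by (2.1). By Sard's theorem, almost every $f$ has only nondegenerate critical points. For $f$ with both properties, $f-\min f$ exposes its minimizer.

For the last assertion, subtract from $w$ its first-order Taylor polynomial at the given point. $\square$

DEFINITION 2.3. (a) *An $l$-dimensional submanifold $\Lambda$ of $M$ is* algebraic *if $\varphi(\Lambda)$ lies in a real algebraic set of dimension $l$.*

(b) *A submanifold $Z$ of dimension $k\ge1$ is a* convex piece *if $V|_Z$ is spanned by the constants, $k$ functions forming a coordinate system on $Z$, and one function whose Hessian in these coordinates is positive definite.*

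(c) *The* Hessian determinant *at $x\in U$ is the form $\Delta_x(f):=\det\nabla^2f(x)$ on $L_x$. The pair $(V,\mathcal C)$ is* irreducible *at $x$ if*

- *$\Delta_x$ is a constant times a power of a polynomial of degree at least two that is irreducible over $\mathbb R$, and*
- *$\nabla^2f(x)\not\succeq0$ for some $f\in\mathcal C\cap L_x$.*

REMARK 2.1. A change of chart multiplies $\Delta_x$ by a positive constant. In setting (L), the second requirement in (c) is automatic. If, in that setting, $n\ge2$ and $\Delta_x$ itself is irreducible at one exposed point, then the pair is irreducible at all nearby points, because the reducible forms of a given degree form a closed set.

For the basic properties of semialgebraic sets we refer to [3].

LEMMA 2.4. *Let $S$ be an $l$-dimensional smooth submanifold which is closed in an open semialgebraic set $\Omega\subseteq\mathbb R^N$. If $S$ lies in an algebraic set $Y$ of dimension $l$, then $S$ is semialgebraic.*

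*Proof.* Choose a closed semialgebraic $Y'\subseteq Y$ of dimension less than $l$ such that $Y\setminus Y'$ is an $l$-manifold. Then $S\setminus Y'$ is open and closed in $(Y\setminus Y')\cap\Omega$. It is therefore a union of connected components of that set, and is semialgebraic. Its closure in $\Omega$ is $S$. $\square$

We also need three standard facts on fields of characteristic zero; see [15, Lemma 1.12] and [11, Chapter VIII, §5].

- (F1) Elements of a differential field whose Wronskian vanishes are linearly dependent over the field of constants.
- (F2) If $\psi_1,\dots,\psi_r$ solve $r$ polynomial equations over a field $F$, with nonzero Jacobian determinant, then they are algebraic over $F$.
- (F3) Elements of an algebraic extension of $F(t_1,\dots,t_p)$ are algebraically dependent over $F$ if their gradients with respect to $t$ are linearly dependent.

**3. Duality and second-order conditions.** Duality enters the paper only through the following result.

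PROPOSITION 3.1. *Let $(V,\mathcal C)$ be gap free, $x\in U$ and $f\in\mathcal C$. If $df(x)=0$ and $\nabla^2f(x)\succeq0$, then $x$ is a global minimizer of $f$.*

*Proof.* We may assume that $f(x)=0$. Let $e$ expose $x$, and put $h_s=(1-s)e+sf\in\mathcal C$. Let $s^*$ be the largest $s\in[0,1]$ with $h_s\ge0$. Suppose that $s^*<1$, and write $h=h_{s^*}$.

Since $\nabla^2h(x)\succ0$, there is a closed coordinate ball $B$ about $x$ such that $h_s>0$ on $B\setminus\{x\}$ for all $s$ near $s^*$. By (2.2) and the maximality of $s^*$, there are points $y_j\notin B$ with

$$h(y_j)/w(y_j)\to0.\tag{3.1}$$

We construct $g_0,\dots,g_m\in V$, all vanishing at $x$, with the following properties:

(a) $h=\sum_{t=0}^m\lambda_tg_t$ with all $\lambda_t>0$;

(b) some linear combination $\hat e$ of the $g_t$ satisfies $\hat e\ge cw$ outside $B$, with $c>0$;

(c) the system $g_t<0$, $1\le t\le m$, is solvable;

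(d) for each $b\in\mathbb R^m$, the problem $\min\{g_0:\ g_t\le b_t,\ 1\le t\le m\}$ has no gap if it has a Slater point.

Let $u$ be a coordinate function, translated so that $u(x)=0$, and let $\varepsilon>0$ be small. In setting (L), take $m=1$, $\hat e=e+\varepsilon u$, $g_0=h-\hat e$ and $g_1=h+\hat e$.

In setting (S), let $\tilde f_t$ be $f_t$ minus its first-order Taylor polynomial at $x$. Then $h=\sum\lambda_t\tilde f_t$ and $e=\sum\beta_t\tilde f_t$ with positive coefficients. Take

$$g_0=\tilde f_0-\varepsilon\frac{\lambda_1+\dots+\lambda_m}{\lambda_0}\,u,\qquad g_t=\tilde f_t+\varepsilon u\quad(t\ge1),\qquad\hat e=\sum_{t=0}^m\beta_tg_t.$$

In both settings (a) and (d) are clear, and (b) holds for small $\varepsilon$. Property (c) holds because $dg_t(x)=\varepsilon\,du(x)\ne0$ for $t\ge1$.

For $0<\eta<c$, put

$$\theta_j=\eta/\hat e(y_j)\in(0,1),\qquad b^j=\theta_j\big(g_1(y_j),\dots,g_m(y_j)\big).$$

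By (b) and (2.2), $b^j=O(\eta)$ uniformly in $j$. By (c), we can fix $\eta$ so small that the problem in (d) has a Slater point for every $b^j$.

Average any Lagrangian of this problem over $x$ and $y_j$, with weights $1-\theta_j$ and $\theta_j$. The result is $\theta_jg_0(y_j)$, so the dual value is at most this number. By (d), there is $z_j\in M$ with

$$\sigma_{t,j}:=\theta_jg_t(y_j)+1/j-g_t(z_j)\ge0,\qquad t=0,\dots,m.$$

From (a), (b) and (3.1),

$$h(z_j)+\sum_t\lambda_t\sigma_{t,j}=\theta_jh(y_j)+\frac1j\sum_t\lambda_t\to0.$$

All terms on the left are nonnegative. Thus $h(z_j)\to0$ and $\sigma_{t,j}\to0$, and the latter gives $\hat e(z_j)\to\eta$. Since $\eta<c$, we have $z_j\in B$ for large $j$. Then $h(z_j)\to0$ forces $z_j\to x$, so $\hat e(z_j)\to0$, a contradiction. Hence $s^*=1$ and $f\ge0$. $\square$

**4. Manifolds of degenerate minimizers.** This section and the next are local. Let $O\subseteq\mathbb R^n$ be open, and let $V\subseteq C^\infty(O)$ be a finite-dimensional space containing the affine functions. We choose $\varphi$ so that its components include the coordinates $x_1,\dots,x_n$. Let $\mathcal C\subseteq V$ be an open convex cone, invariant under the addition of affine functions, which contains a function $e$ with $G(y):=\nabla^2e(y)\succ0$ on $O$. As before, $e_y\in L_y$ is $e$ minus its first-order Taylor polynomial at $y$. The only further assumption is

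$$y\in O,\quad h\in\mathcal C\cap L_y,\quad\nabla^2h(y)\succeq0\quad\Longrightarrow\quad y\text{ is a local minimizer of }h.\tag{4.1}$$

The *eigenvalues* of $h\in V$ at $y$ are the roots of $\det(\nabla^2h(y)-sG(y))$. The smallest one is denoted by $\mu(y,h)$. Let $\kappa(y)$ be the largest number of distinct eigenvalues at $y$ of a member of $V$. The function $\kappa$ is bounded and lower semicontinuous, so it is locally constant on an open dense set. For the rest of this section we work in an open set on which $\kappa$ is constant.

Call $(y,h)$ *regular* if $h$ has $\kappa$ distinct eigenvalues at $y$. The regular pairs form an open set. On it the multiplicities are locally constant, and so the eigenvalues and eigenspaces are smooth. For fixed $y$, the nonregular $h$ form a proper algebraic subset of $V$. Regularity is unaffected by nonzero scaling and by adding affine functions or multiples of $e$. Put

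$$\Sigma_y:=\{h\in\mathcal C\cap L_y:\ (y,h)\text{ is regular and }\mu(y,h)=0\},$$

and, for $h\in\Sigma_y$,

$$N(y,h):=\ker\nabla^2h(y),\qquad H(y,h):=\{g\in L_y:\ \nabla^2g(y)(u,u)=0\ \text{ for all }u\in N(y,h)\}.$$

Differentiation of the eigenvalue equation shows that the derivative $\mu'$ of $\mu$ at $(y,h)$ in a direction $(v,g)\in\mathbb R^n\times V$ satisfies

$$\mu'\,G(y)(u,u)=\nabla^3h(y)(v,u,u)+\nabla^2g(y)(u,u)\quad\text{for each }u\in N(y,h).\tag{4.2}$$

Taking $v=0$, we see that $H(y,h)$ is the hyperplane of $L_y$ on which the derivative of $\mu(y,\cdot)$ vanishes. It does not contain $e_y$. In particular, $\Sigma_y$ is empty or a smooth hypersurface of $L_y$.

DEFINITION 4.1. *An element $h\in\Sigma_y$ is* flat *if $\nabla^2g(y)\,u=0$ for all $g\in H(y,h)$ and $u\in N(y,h)$. Otherwise it is* curved.

Since $N$ and $H$ vary continuously, being curved is an open condition on $(y,h)$. The next proposition is the source of all the algebraic equations in this paper.

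PROPOSITION 4.2. *Let $f\in\Sigma_x$ and $k=\dim N(x,f)$. There is a $k$-dimensional convex piece $Z$ through $x$ such that $f\in\Sigma_z$ and $T_zZ=N(z,f)$ for all $z\in Z$. If $f$ is curved at $x$, then $Z$ is algebraic.*

*Proof.* Let $\nu=\dim V$. Near $(x,f)$, the set $I=\{(y,h):h\in\Sigma_y\}$ is defined by the $n+2$ independent equations

$$h(y)=0,\qquad\nabla h(y)=0,\qquad\mu(y,h)=0.$$

So $I$ is a manifold of dimension $\nu-2$. Its tangent vectors $(v,g)$ at $(y,h)$ are given by

$$g(y)=0,\qquad\nabla g(y)+\nabla^2h(y)v=0,\qquad\mu'=0.\tag{4.3}$$

If $v\in N(y,h)$, then $\nabla^3h(y)(v,v,v)=0$ by (4.1). Formula (4.2) with $u=v$ shows that $(v,0)$ satisfies (4.3). Hence the differential of the projection $I\to V$ has kernel $N(y,h)\times\{0\}$, of constant dimension $k$.

By the rank theorem, after shrinking $I$, this projection is a submersion onto a submanifold $R\subseteq V$ of codimension $k+2$. Its fiber over $f$ is $Z\times\{f\}$, where $Z$ is a $k$-manifold with $T_zZ=N(z,f)$.

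Let $E\subseteq V^*$ be the annihilator of $T_fR$, so that $\dim E=k+2$. For $z\in Z$, every $g\in T_fR$ lifts to a tangent vector $(v,g)$ of $I$ at $(z,f)$. By (4.3), the evaluation $\mathrm{ev}_z$ belongs to $E$. Thus $\dim V|_Z\le k+2$. Choose $k$ linear functions that are coordinates on $Z$ near $x$. The function $e_x|_Z$ has a nondegenerate minimum at $x$, so it is not affine in these coordinates. After shrinking, $Z$ is therefore a convex piece.

For $\xi\in E$, the restriction $\xi|_R$ is critical at $f$. Let $B(\xi)$ be its Hessian there. This is a quadratic form on $T_fR$ which depends linearly on $\xi$.

Fix $z\in Z$, and take a curve $(y(s),h_s)$ in $I$ through $(z,f)$ with velocity $(v,g)$. Expanding $h_s$ about $y(s)$ gives

$$h_s(z)=\tfrac12s^2\,\nabla^2f(z)(v,v)+O(s^3).$$

Therefore $B(\mathrm{ev}_z)(g,g)=\nabla^2f(z)(v,v)\ge0$. Equality holds exactly when $v\in N(z,f)$, that is, when $(0,g)$ is tangent to $I$. Consequently

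$$B(\mathrm{ev}_z)\succeq0,\qquad\ker B(\mathrm{ev}_z)=H(z,f),\qquad\operatorname{rank}B(\mathrm{ev}_z)=n-k.\tag{4.4}$$

The rank is computed from $\dim T_fR=\nu-k-2$ and $\dim H(z,f)=\nu-n-2$.

Suppose that $\operatorname{rank}B(\xi)\le n-k$ for every $\xi\in E$. Apply this to $\xi=\mathrm{ev}_x+\mathrm{ev}_z$. The kernel of a sum of two positive semidefinite forms is the intersection of their kernels, so (4.4) gives $H(x,f)=H(z,f)$ for all $z\in Z$. Each $g\in H(x,f)$ then has $\nabla g=0$ on $Z$. Differentiating along $Z$ shows that $f$ is flat at $x$.

Hence, if $f$ is curved, some minor of $B(\xi)$ of order $n-k+1$ is a nonzero homogeneous polynomial on $E$. By (4.4), it vanishes at $\mathrm{ev}_z$ for all $z\in Z$. Identifying $\mathrm{ev}_z$ with $\varphi(z)$, we find that $\varphi(Z)$ lies in a proper algebraic subset of the $(k+1)$-dimensional affine space $\{\xi\in E:\xi(1)=1\}$. $\square$

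The flat elements have a simple description.

LEMMA 4.3. *Let $h\in\Sigma_x$ be flat.*

(i) *There is a nonzero linear form $\alpha$ on $L_x$ such that $\nabla^2g(x)u=\alpha(g)G(x)u$ for all $g\in L_x$ and $u\in N(x,h)$. In particular, $\alpha$ divides $\Delta_x$.*

(ii) *If $h'\in\Sigma_x$, then either $N(x,h')$ is $G(x)$-orthogonal to $N(x,h)$, or $h'$ is flat and $N(x,h')=N(x,h)$.*

*Proof.* For (i), define $\alpha(g)$ by $g-\alpha(g)e_x\in H(x,h)$.

For (ii), if $\alpha(h')\ne0$, the two spaces belong to different eigenvalues of $h'$, and so they are orthogonal. Let $\alpha(h')=0$. Then $N(x,h)\subseteq N(x,h')$. For $g\in L_x$ near $h'$, the number $\alpha(g)$ is an eigenvalue near zero, so it equals $\mu(x,g)$ by regularity. Hence $H(x,h')=\ker\alpha$. Moreover, for $g\in\ker\alpha$ and small $\varepsilon>0$, both matrices $\nabla^2(h'\pm\varepsilon g)(x)$ are positive semidefinite. It follows that $\nabla^2g(x)$ annihilates $N(x,h')$. Thus $h'$ is flat, and the choice $g=h$ gives $N(x,h')\subseteq N(x,h)$. $\square$

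We now turn the algebraic pieces into vector fields.

DEFINITION 4.4. *A smooth vector field $X$ on an open subset of $O$ is* admissible *if it has the following properties.*

(a) *$X\xi=1$ for some linear function $\xi$ on $\mathbb R^n$.*

(b) *Each point lies on an open integral arc of $X$ whose image under $\varphi$ is semialgebraic.*

(c) *The components of $X$ are among smooth functions $\psi_1,\dots,\psi_r$ that solve $r$ polynomial equations with nowhere vanishing Jacobian determinant. The coefficients of these equations are polynomials in $\varphi$ and its partial derivatives.*

LEMMA 4.5. *Let $f\in\Sigma_x$ be curved and $k=\dim N(x,f)$. Near $x$ there are a smooth family of curved elements $f_y\in\Sigma_y$, with $f_x=f$, and admissible vector fields $X_1,\dots,X_k$ whose values at $y$ form a basis of $N(y,f_y)$.*

*Proof.* Let $\chi(y,h)$ be the coefficient of $s^{k-1}$ in $\det(\nabla^2h(y)+sG(y))$. Near $(x,f)$, this determinant equals $\det G(y)\,(s+\mu)^k\prod_i(s+\mu_i)$, with all $\mu_i>0$. So $\chi$ is $\mu$ times a nonvanishing smooth function.

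Choose a complement $W$ of $H(x,f)$ in $V$. The conditions

$$h(y)=0,\qquad\nabla h(y)=0,\qquad\chi(y,h)=0,\qquad h-f\in W\tag{4.5}$$

are $\dim V$ polynomial equations for $h\in V$. Their coefficients are polynomials in $\varphi$ and its first two derivatives at $y$. Their linearization in $h$ at $(x,f)$ has kernel $H(x,f)\cap W=\{0\}$. The implicit function theorem gives a locally unique smooth solution $h=f_y$. For $y$ near $x$, it is a curved element of $\Sigma_y$.

Choose linear coordinates in which $N(x,f)$ is spanned by the first $k$ basis vectors. The lower right $(n-k)\times(n-k)$ block of $\nabla^2f_y(y)$ is then invertible near $x$. Define $X_i$ by requiring that $X_ix_j=\delta_{ij}$ for $j\le k$, and that the last $n-k$ entries of $\nabla^2f_y(y)X_i(y)$ vanish. Since $\nabla^2f_y(y)$ has rank $n-k$, the vectors $X_i(y)$ form a basis of its kernel. These equations and (4.5) give (a) and (c) of Definition 4.4.

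For (b), fix $y$ and let $Z$ be the algebraic piece given by Proposition 4.2 for $(y,f_y)$. Local uniqueness in (4.5) gives $f_z=f_y$ for $z\in Z$ near $y$. Hence $X_i$ is tangent to $Z$. Its integral arc through $y$ is cut out of $Z$ by fixing the coordinates $x_j$ with $j\le k$ and $j\ne i$. Since $\varphi(Z)$ is semialgebraic near $\varphi(y)$ by Lemma 2.4, so is the image of this arc. $\square$

**5. Algebraicity of the leaves.** A union of algebraic curves can be transcendental, as the helicoid shows. The following result says that the sets reached by chains of admissible curves are nevertheless algebraic.

PROPOSITION 5.1. *Let $X_1,\dots,X_s$ be admissible on a nonempty open set $O'$. Suppose that the Lie algebra $\mathfrak g$ which they generate has constant pointwise rank $l$. Then some nonempty open subset of $O'$ is foliated by algebraic $l$-dimensional integral manifolds of $\mathfrak g$.*

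*Proof.* *Step 1: a differential field.* Let $\xi_i$ be linear with $X_i\xi_i=1$. For each $i$, $a$ and $d$, form the Wronskian, with respect to $X_i$, of the monomials $\xi_i^\alpha\varphi_a^\beta$ with $0\le\alpha,\beta\le d$. By Definition 4.4(b), at any given point all these Wronskians vanish once $d$ is large. By Baire's theorem, we may shrink $O'$ so that they vanish identically for one value of $d$.

Let $\mathcal A$ be the real algebra generated by $\varphi$, the functions $\psi$ of Definition 4.4(c) for all the $X_i$, and all their partial derivatives. It is an increasing union of finite-dimensional spaces $\mathcal A_j$. Let $\mathcal I_j(y)$ consist of the members of $\mathcal A_j$ that vanish near $y$. Then $\mathcal I_j(y)\subseteq\mathcal I_j(y')$ for $y'$ near $y$, so $\mathcal I_j$ is locally constant on an open dense set. Choose a point $\bar x$ in all these sets.

The germs of $\mathcal A$ at $\bar x$ form an integral domain. Indeed, suppose that $u,v\in\mathcal A_j$, that $uv=0$ near $\bar x$, and that the germ of $u$ is nonzero. There are points $y$ arbitrarily near $\bar x$ with $u(y)\ne0$. For these, $v\in\mathcal I_j(y)=\mathcal I_j(\bar x)$.

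Let $K$ be the field of fractions of this domain. Let $F\subseteq K$ be generated over $\mathbb R$ by $\varphi$ and its derivatives. By (F2), the functions $\psi$ are algebraic over $F$. Implicit differentiation shows that their derivatives lie in $F(\psi)$. Hence $K$ is algebraic over $F$. The operators $\partial_1,\dots,\partial_n$ and the elements of $\mathfrak g$ are derivations of $K$.

*Step 2: one vector field.* Write $X=X_i$, $\xi=\xi_i$ and $K^X=\{u\in K:Xu=0\}$. We claim that

$$K\text{ is algebraic over }K^X(\xi).\tag{5.1}$$

Let $A$ be the algebraic closure of $K^X(\xi)$ in $K$. Since $X\xi=1$, the element $\xi$ is transcendental over $K^X$. So Step 1 and (F1) give $\varphi_a\in A$ for all $a$. In particular, $x_1,\dots,x_n\in A$.

Let $\mathfrak D$ be the $K$-span of $\partial_1,\dots,\partial_n$, and regard $du$, for $u\in K$, as a linear form on $\mathfrak D$. Differentiating the minimal polynomial of $x_j$ shows that $dx_j$ is a combination of $d\xi$ and of forms $dc$ with $c\in K^X$. We can thus choose a basis $d\xi,dc_2,\dots,dc_n$ with $c_j\in K^X$. Let $Y_1=X,Y_2,\dots,Y_n$ be the dual basis of $\mathfrak D$.

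The bracket $[X,Y_j]\in\mathfrak D$ annihilates $\xi,c_2,\dots,c_n$, so it is zero. Hence $Y_j$ preserves $K^X(\xi)$, and therefore preserves $A$. The invertible matrix $(Y_jx_r)$ has its entries in $A$, so each $\partial_r$ is an $A$-linear combination of the $Y_j$. Thus $\partial_r$ preserves $A$. It follows that $F\subseteq A$, and so $A=K$. This proves (5.1).

*Step 3: formal chains.* Repeat $X_1,\dots,X_s$ periodically to obtain an infinite sequence. Let the fields act coefficientwise on $K[[t_1,\dots,t_p]]$, and define automorphisms of this ring by

$$\Theta_p=\exp(t_pX_p)\cdots\exp(t_1X_1),\qquad\Theta_0=\mathrm{id}.$$

The map $\exp(tX)$ fixes $K^X$ and sends $\xi$ to $\xi+t$. By (5.1), it sends every element of $K$ to a series that is algebraic over $K(t)$. Apply $\exp(t_pX_p)$ to a polynomial equation for $\Theta_{p-1}u$ with coefficients in $K[t_1,\dots,t_{p-1}]$. By induction,

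$$\Theta_pu\text{ is algebraic over }K(t_1,\dots,t_p)\quad\text{for each }u\in K.\tag{5.2}$$

Furthermore, for $u\in K$ and $j\le p$,

$$\frac{\partial}{\partial t_j}\Theta_pu=\Theta_p(\tilde X_ju),\qquad\tilde X_j:=\Theta_{j-1}^{-1}X_j\Theta_{j-1}=e^{-t_1\operatorname{ad}X_1}\cdots e^{-t_{j-1}\operatorname{ad}X_{j-1}}X_j.\tag{5.3}$$

The coefficients of the series $\tilde X_j$ belong to $\mathfrak g$.

Let $u=(u_0,\dots,u_l)$ consist of any $l+1$ components of $\varphi$. The $K$-span of $\mathfrak g$ has dimension at most $l$. So there are $\gamma_0,\dots,\gamma_l\in K$, not all zero, with $\sum_a\gamma_aYu_a=0$ for every $Y\in\mathfrak g$. By (5.3),

$$\sum_a\Theta_p(\gamma_a)\,\frac{\partial}{\partial t_j}\Theta_pu_a=0,\qquad j=1,\dots,p.$$

By (5.2) and (F3), the prime ideal

$$\mathfrak p_p:=\{Q\in K[T_0,\dots,T_l]:\ Q(\Theta_pu_0,\dots,\Theta_pu_l)=0\}$$

is nonzero. Setting $t_{p+1}=0$ shows that $\mathfrak p_{p+1}\subseteq\mathfrak p_p$. The polynomial ring has finite Krull dimension, so this chain of prime ideals becomes stationary. Hence one nonzero polynomial $Q=\sum_\alpha q_\alpha T^\alpha$ belongs to all of them.

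*Step 4: equations of the leaves.* Compare coefficients in $\sum_\alpha q_\alpha\Theta_p(u^\alpha)=0$. Every word $\omega$ in $X_1,\dots,X_s$, including the empty word, is the coefficient in $\Theta_p$ of a squarefree monomial when $p$ is large. Therefore

$$\sum_\alpha q_\alpha\,\omega(u^\alpha)=0\quad\text{for every word }\omega.\tag{5.4}$$

Choose a nonzero solution $(q_\alpha)$ of (5.4) with minimal finite support and with one entry equal to $1$. Apply $X_i$ to the equation for $\omega$, and subtract the equation for $X_i\omega$. This shows that $(X_iq_\alpha)$ is a solution with smaller support. Hence $X_iq_\alpha=0$ for all $i$ and $\alpha$.

Do this for each choice of $l+1$ components of $\varphi$. The finitely many coefficients obtained have a common denominator with nonzero germ. On a nonempty open set they are thus smooth functions annihilated by $\mathfrak g$, and $\sum_\alpha q_\alpha u^\alpha=0$ there.

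By the Frobenius theorem, a smaller open set is foliated by connected $l$-dimensional integral manifolds of $\mathfrak g$. The $q_\alpha$ are constant on each leaf, and one of them is $1$ in each equation. So any $l+1$ components of $\varphi$ satisfy a nontrivial real polynomial equation on each leaf. These equations define an algebraic set of dimension at most $l$, and the leaves are algebraic. $\square$

THEOREM 5.2. *Under the assumptions stated at the beginning of Section* 4, *including* (4.1), *there is an open dense set $O_0\subseteq O$ with the following property. For each $x\in O_0$ there are an algebraic submanifold $\Lambda$ through $x$, a subspace $D\subseteq T_x\Lambda$, and convex pieces $Z_1,\dots,Z_p$ through $x$, with $p\ge0$, such that:*

(i) *the sum $D+T_xZ_1+\dots+T_xZ_p$ is direct;*

(ii) *if $f\in\mathcal C$ and $\nabla^2f(x)$ is positive semidefinite on $D$ and on each $T_xZ_j$, then $\nabla^2f(x)\succeq0$;*

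(iii) *if $(V,\mathcal C)$ is irreducible at $x$, then $\dim\Lambda=n$.*

*Proof.* It suffices to find, inside any nonempty open set, a nonempty open set on which the conclusion holds. First make $\kappa$ constant. Let $D_y$ be the span of the spaces $N(y,h)$ over all curved $h\in\Sigma_y$. By Lemma 4.5, $\dim D_y$ is lower semicontinuous, so we may make it constant.

If $D_y=\{0\}$, take the algebraic submanifolds to be points. Otherwise, after shrinking, Lemma 4.5 provides finitely many admissible fields that span $D_y$ at every point. Shrink again so that their Lie algebra has constant rank, and apply Proposition 5.1. For $x$ in the resulting open set, let $\Lambda$ be the leaf through $x$. In either case put $D=D_x$.

By Lemma 4.3(ii), the distinct kernels of the flat elements of $\Sigma_x$ are orthogonal to each other and to $D$. Let $Z_1,\dots,Z_p$ be convex pieces tangent to these kernels, given by Proposition 4.2. This proves (i). By construction,

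$$\text{for each }h\in\Sigma_x,\text{ the space }N(x,h)\text{ lies in }D\text{ or equals some }T_xZ_j.\tag{5.5}$$

(ii) We may assume that $f\in L_x$. Suppose that $\nabla^2f(x)\not\succeq0$. Add a small positive multiple of $e_x$, and then perturb slightly within $L_x$. This gives a regular $f'\in\mathcal C\cap L_x$ whose Hessian is positive definite on $D$ and on each $T_xZ_j$, but is not positive semidefinite. The segment from $e_x$ to $f'$ contains an element $h\in\Sigma_x$. Its Hessian is positive definite on the same subspaces, contrary to (5.5).

(iii) Write $\Delta_x=cq^r$, with $q$ irreducible of degree at least two. The segment argument just used shows that $\Sigma_x$ is nonempty. It is a smooth hypersurface of $L_x$ on which $q$ vanishes. Coprime polynomials cannot both vanish on a hypersurface, so every polynomial vanishing on $\Sigma_x$ is divisible by $q$.

By Lemma 4.3(i), no element of $\Sigma_x$ is flat. Thus $N(x,h)\subseteq D$ for all $h\in\Sigma_x$. The dimension of $N(x,h)$ is the order of the zero of $s\mapsto\Delta_x(h+se_x)$ at $s=0$, and so is at least $r$.

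Let $\delta(g)$ be the determinant of the restriction of $\nabla^2g(x)$ to $D$. This is a nonzero form of degree $\dim D$ on $L_x$. If $\partial$ denotes differentiation in the direction $e_x$, then $\delta,\partial\delta,\dots,\partial^{r-1}\delta$ vanish on $\Sigma_x$, and so are divisible by $q$. Since $q(e_x)\ne0$, the polynomial $\partial q$ is nonzero, and it is not divisible by $q$.

If $\delta=q^j\rho$ with $j<r$ and $q\nmid\rho$, then $\partial^j\delta\equiv j!\,(\partial q)^j\rho\not\equiv0\pmod q$, which is impossible. Hence $q^r$ divides $\delta$, and $\dim D\ge r\deg q=n$. $\square$

**6. Applications to the Farkas lemma and Lagrangian duality.** We return to the setting of Section 2. Since the Farkas rule excludes a duality gap, the following results apply in particular when that rule holds for the programs named in Definition 2.1.

THEOREM 6.1. *Let $(V,\mathcal C)$ be gap free. There is an open dense subset $U_0$ of $U$ with the following property. For each $x\in U_0$ there are an algebraic submanifold $\Lambda$ through $x$, possibly a point, a subspace $D\subseteq T_x\Lambda$, and convex pieces $Z_1,\dots,Z_p$ through $x$, with $p\ge0$, such that the sum $D+T_xZ_1+\dots+T_xZ_p$ is direct. For every $f\in\mathcal C$ with $df(x)=0$, the following are equivalent:*

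(i) *$x$ is a global minimizer of $f$ on $M$;*

(ii) *$x$ is a local minimizer of $f$ on each of $\Lambda,Z_1,\dots,Z_p$;*

(iii) *$\nabla^2f(x)$ is positive semidefinite on each of $D,T_xZ_1,\dots,T_xZ_p$.*

*If the pair is irreducible at $x$, then $\dim\Lambda=n$.*

*Proof.* By Lemma 2.2, each exposed point has a chart $O\subseteq U$ on which an exposing function has a positive definite Hessian. In setting (S) use the standard coordinates. The restrictions of $V$ and $\mathcal C$ to $O$ satisfy the assumptions of Section 4, condition (4.1) being supplied by Proposition 3.1. Restriction does not affect irreducibility, since it only removes variables on which $\Delta_x$ does not depend.

Apply Theorem 5.2 in each chart. The implications (i)$\Rightarrow$(ii)$\Rightarrow$(iii) are elementary. The implication (iii)$\Rightarrow$(i) follows from Theorem 5.2(ii) and Proposition 3.1. $\square$

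COROLLARY 6.2. *Let $(V,\mathcal C)$ be gap free, with $M$ and the members of $V$ real analytic. Suppose that the pair is irreducible at all points of a nonempty open subset of $U$. Then $\varphi(M)$ is semialgebraic. In setting* (S), *each $f_t$ is a semialgebraic function, and so satisfies a nontrivial polynomial equation $P_t(x,f_t(x))=0$ on $\mathbb R^n$.*

*Proof.* By Theorem 6.1, $\varphi$ maps a nonempty open set into an algebraic set $Y$ of dimension $n$. Analyticity and connectedness give $\varphi(M)\subseteq Y$. Since $\varphi(M)$ is a closed submanifold, Lemma 2.4 applies. In setting (S), the graph of $f_t$ is an affine image of $\varphi(M)$. $\square$

Together with the last assertion of Lemma 2.2, this proves the statement on a single program made in the introduction.

COROLLARY 6.3. *In setting* (L), *let $l$ be the largest dimension of an algebraic submanifold of $M$. Then*

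$$\dim V\le2n+1+\frac{l(l-1)}2.\tag{6.1}$$

*The same inequality holds with $l=\dim\Lambda$ at each point of $U_0$. In particular, if $\dim V>2n+1$, then every point of $U_0$ lies on an algebraic submanifold of dimension at least two.*

*Proof.* Fix $x\in U_0$ and put $d=\dim D$. If $f\in L_x$ has a Hessian that vanishes on $D$ and on each $T_xZ_j$, then Theorem 6.1 applies to both $f$ and $-f$. Hence $f=0$.

On a convex piece, the Hessians of the members of $L_x$ form a one-dimensional space. Since $p\le n-d$, we obtain

$$\dim V=n+1+\dim L_x\le n+1+\frac{d(d+1)}2+n-d=2n+1+\frac{d(d-1)}2.$$

Finally, $d\le\dim\Lambda\le l$. $\square$

REMARK 6.1. (a) Condition (4.1) is a form of the strict saddle property used in nonconvex optimization [18]. Theorem 5.2 therefore also describes smooth linear families with that property, under the local assumptions of Section 4 and with no coercivity.

(b) Let $\varphi:M\to\mathbb R^N$ be a smooth immersion of a compact connected $n$-manifold whose image lies in no hyperplane. Suppose that it has the two-piece property, that is, all sublevel sets of height functions are connected. Then a strict local minimum of a height function is global. If $e$ is a height function with a nondegenerate minimum at $x$, this applies to $f+\varepsilon e$ whenever $df(x)=0$ and $\nabla^2f(x)\succeq0$. So the conclusion of Proposition 3.1 holds on the nonempty open set of such points $x$. The proofs above then give $N\le2n+l(l-1)/2$, which refines Kuiper's bound $N\le n(n+3)/2$.

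The first example shows that (6.1) is sharp for all $0\le l\le n$.

EXAMPLE 6.1. Let $\Gamma=\{(a,b)\in\mathbb R^2:\cosh a+b^2=2\}$. This is a closed, strictly convex analytic curve that contains no algebraic arc. Put $M=\mathbb{RP}^l\times\Gamma^{n-l}$. Let $V$ be spanned by the functions $z^{\mathsf T}Az/|z|^2$ on the first factor and the two coordinates on each copy of $\Gamma$. Then

$$\dim V=\frac{(l+1)(l+2)}2+2(n-l)=2n+1+\frac{l(l-1)}2.$$

The set of minimizers of any member of $V$ is a product of a projective subspace with points or copies of $\Gamma$. So it is connected.

This yields (L) by a standard argument (cf. [6]). Under Slater's condition, the dual problem has a solution $\lambda$. Let $S$ be the set of minimizers of $f_0+\lambda f_1$. The one-sided derivatives of the dual function give $\min_Sf_1\le0$, and also $\max_Sf_1\ge0$ if $\lambda>0$. By connectedness, $S$ contains a feasible point with $\lambda f_1=0$. Hence there is no gap.

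By Lemma 2.4, a connected algebraic submanifold projects to a point in each copy of $\Gamma$. The largest dimension of an algebraic submanifold is therefore exactly $l$.

The second example shows that the hypotheses of Corollary 6.2 can be met in setting (S), and that irreducibility cannot be omitted.

EXAMPLE 6.2. Let $A_0,A_1,A_2$ be a basis of the symmetric $2\times2$ matrices, with $A_0$ indefinite and $A_0+A_1+A_2=I$. On $\mathbb R^{2\times2}$, put $f_t(X)=\operatorname{tr}(X^{\mathsf T}A_tX)$ and $w=1+|X|^2$.

After any affine perturbation, the semidefinite relaxation has compact level sets, so it is solvable whenever it is feasible. Beck [2] proved that a solvable relaxation of a quadratic matrix program is exact if the number of constraints does not exceed the number of columns. The optimal value is thus a convex function of the right-hand sides, and (S) follows. The Hessian determinant is a constant times $(\det\sum_t\lambda_tA_t)^2$, so the pair is irreducible everywhere.

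Now add a real variable $y$ and replace $f_t$ by $f_t(X)+\cosh y$. The value functions of the affine perturbations remain convex, so (S) still holds. The data are now transcendental, and the Hessian determinant has acquired the linear factor $\lambda_0+\lambda_1+\lambda_2$.

The last example shows that the stable Farkas rule of [9], in which only the objective is perturbed, does not suffice for Corollary 6.2, even when it holds for all right-hand sides.

EXAMPLE 6.3. On $\mathbb R^2$, let $f_0=\exp(|x|^2)$, $f_1=-x_1^2$ and $f_2=-x_2^2$. The function $w=2f_0+f_1+f_2$ satisfies (2.2) and the additional hypotheses of Lemma 2.2. If $x_1x_2\ne0$, the three Hessians span the symmetric $2\times2$ matrices, so the pair is irreducible at $x$.

Add $\langle p,x\rangle$ to the objective and take arbitrary right-hand sides $b_1,b_2$. Minimizing over the signs of the $x_i$ and putting $y_i=x_i^2$ gives the convex problem

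$$\min\big\{e^{y_1+y_2}-|p_1|\sqrt{y_1}-|p_2|\sqrt{y_2}:\ y\in\mathbb R_+^2,\ -y_1\le b_1,\ -y_2\le b_2\big\}.$$

It has a Slater point, and it has the same optimal value and the same dual function as the original problem. Hence the stable Farkas rule holds for every $b$, although $f_0$ is transcendental. By Corollary 6.2, some affine perturbation that also tilts the constraints has a Slater point and a duality gap.
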